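# Four Rounds Are Necessary and Sufficient for Linear Speedup in Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly $N$ agents can find their best arms when each faces one of $M$ unknown $K$-armed bandits and nobody knows which. The agents pull arms in parallel and talk to a central learner in rounds. For every fixed $M\ge4$ and messages of polylogarithmic length, we determine the best possible speedup over working alone. Up to logarithmic factors, and capped at $K$, it is $1$, $N^{1/2}$, $N^{3/4}$ and $N$ for one, two, three and four rounds. Three rounds do not give linear speedup even with messages of unlimited length. For arbitrary $M$ and gaps at least $\Delta$, we give an algorithm with at most $25$ rounds, $\widetilde O((M+MK/N)/\Delta^2)$ pulls per agent and $\widetilde O(M)$ bits per agent. Its pulls and bits are optimal up to logarithmic factors.

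## 1 Introduction

Best arm identification (BAI) is the basic pure exploration task in multi-armed bandits. When pulls are slow, several agents can share the work. The central question about such collaboration is how much time it saves with a given number of communication rounds. This is well understood when all agents face the same bandit (Hillel et al., 2013; Tao et al., 2019).

In applications such as recommendation, agents differ and each wants its own best arm. Yash, Karamchandani and Ghosh (2025) model this by placing $N$ agents in $M$ unknown clusters, with one bandit per cluster. Their algorithms reduce the total number of pulls. They also note two tensions: their more sample-efficient scheme begins sequentially, and saving pulls costs communication. In each of their algorithms some agent explores all $K$ arms, so the worst-case waiting time is that of an agent working alone.

If the clusters were known, one round would suffice. The members of a cluster would divide the arms among themselves and report their local winners. Without this knowledge the problem is circular. To combine two reports, the learner must know whether they come from the same cluster. To know that, it needs arms that separate the clusters, and those arms may be as hard to find as the best ones.

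The closest earlier algorithms break this circle gradually. Lee et al. (2023) spread $\widetilde O(M(N+K)/\Delta^2)$ pulls over the agents, but select candidate arms one at a time, which can take $M$ dependent steps. For noiseless preferences, Awerbuch et al. (2005) use a recursion of logarithmic depth. We show that a constant number of rounds is enough, and for fixed $M$ we find what each round is worth.

### 1.1 Our Contributions

*Algorithm Design:* We give two algorithms. `Span-BAI` learns the correlations between reports across the population without clustering anyone. From these it extracts a few tests whose outcomes predict all the others. `Filter-BAI` adds a sampling step and a verification step to obtain the optimal dependence on $M$.

*Theoretical Guarantees:* For fixed $M$, `Span-BAI` achieves speedup $\min\{K,N^{e_R}\}$ in $R$ rounds, up to logarithmic factors, with the following exponents.

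| Rounds $R$ | 1 | 2 | 3 | $\ge 4$ |
|---|---|---|---|---|
| Exponent $e_R$ | $0$ | $1/2$ | $3/4$ | $1$ |

A variant recovers the clusters exactly in four rounds with linear speedup. For every $M$, `Filter-BAI` achieves speedup $\min\{N,K\}/M$, up to logarithmic factors, in at most $25$ rounds.

*Lower Bound and Optimality:* We prove that all four exponents are optimal for $M\ge4$ and short messages, even when agents adapt their pulls within a round. The main tool is an inequality showing that an agent of unknown cluster reveals only second-order information about which cluster favors which arm. We also show that speedup $S$ needs $\Omega(M\log S)$ bits per agent once $S$ exceeds a constant.

## 2 Problem Setup

There are $N$ agents, $K$ arms and $M\ge2$ bandits, with $N\ge M$ and $K\ge2M$. Agent $i$ faces bandit $\mathcal M(i)$, its *cluster*. The labels $\mathcal M(i)$ are unknown, independent and uniform on $[M]$, as in the analysis of `BAI-Cl` by Yash et al. (2025). A pull of arm $k$ in bandit $m$ gives an independent $1$-subGaussian reward with mean $\mu_{m,k}\in[0,1]$. Let $k_m^*$ be the best arm of bandit $m$, and let $\Delta_{m,k}=\mu_{m,k_m^*}-\mu_{m,k}$.

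**Assumption 2.1.** The arms $k_1^*,\dots,k_M^*$ are distinct, and $\Delta_{m,k}\ge\Delta$ for all $k\ne k_m^*$, where $\Delta\in(0,1/3]$.

This is the class used for the minimax bound of Yash et al. The parameters $N,K,M,\Delta$ are known.

An algorithm runs for $R$ *rounds*. In round $r$ the learner sends each agent a private message. Each agent then makes at most $T_r$ pulls, chosen adaptively, and replies. The budgets $T_r$ and the message lengths are fixed in advance and are respected for all reward sequences. After the last round the learner outputs arms $O_1,\dots,O_N$. The algorithm is *$\delta$-probably correct* ($\delta$-PC) if, for all bandits satisfying Assumption 2.1,
$$\mathbb P\big(O_i=k^*_{\mathcal M(i)}\text{ for all }i\big)\ge1-\delta .$$

Its *time* is $T=\sum_rT_r$. Its *bandwidth* $b$ is the largest total number of bits that an agent sends and receives. A lone agent needs order $K/\Delta^2$ pulls in the worst case, so we define the *speedup* as
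$$S=K/\tau,\qquad \tau=T\Delta^2 .$$

Put $L=\log(NK/(\Delta\delta))$ and $\lambda=\lceil C_0L\rceil$, where $C_0$ is a large absolute constant. The symbol $\lesssim$ hides absolute constants, and a tilde hides powers of $L$.

To *measure an arm at accuracy $\epsilon$*, an agent averages $\lceil8\lambda/\epsilon^2\rceil$ new pulls, clips the average to $[0,1]$, and rounds it to the grid $\epsilon\mathbb Z\cap[-2,2]$. The error is less than $\epsilon$ except with probability $2e^{-\lambda}$. An agent is *fresh* if none of its reports has yet influenced the learner. Its cluster is then uniform and independent of the learner's choices.

## 3 Related Work

*Collaborative best arm identification:* Hillel et al. (2013) and Tao et al. (2019) study the trade-off between rounds and time for one common bandit, and Karpov and Zhang (2023) study its communication cost. Réda et al. (2022) and Karpov and Zhang (2024) allow different bandits, but define the best arm through known weighted averages across agents. In these works it is known whose samples should be combined.

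*Clustered bandits and collaborative filtering:* Lee et al. (2023) determine the total sample complexity of finding a near-optimal policy when contexts form unknown groups, up to logarithmic factors. Lu and Zhang (2026) do the same for regret. Both keep agent–arm records and delete a record when its owner finds a comparable arm, a device that we borrow. Awerbuch et al. (2005) and Alon et al. (2006) learn noiseless preference vectors in parallel, without requiring that all agents lie in a few clusters. These works do not give constant-round algorithms or lower bounds on rounds.

*Algorithms with few rounds:* Solving a random sample and filtering the rest is a classical method (Alon and Megiddo, 1994; Clarkson, 1995), as is solving blocks and merging the results (Valiant, 1975). Black et al. (2025) study rounds for learning a partition from same-cluster queries. Chakrabarty et al. (2026) show that three randomized rounds suffice there with a near-optimal number of queries. Our schedules follow these patterns. In our model, however, a same-cluster query about two agents can cost $K/\Delta^2$ pulls.

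*Tools:* Kleinberg and Sandler (2004) use pairwise correlations to learn a mixture of user types. Our spanning sets are approximate volumetric spanners (Hazan and Karnin, 2016), whose size we bound by the usual determinant argument (Abbasi-Yadkori et al., 2011). We break near-ties with exponential shifts (Miller et al., 2013).

## 4 Algorithm I: `Span-BAI`

A *probe* is an experiment that one agent runs on its own bandit using new pulls. A *feature* $\phi$ is a $\{0,1\}$-valued function of the outcome of one probe. Its *profile* $f_\phi\in[0,1]^M$ lists, for each cluster, the probability that $\phi=1$. We equip profiles with the inner product $\langle f,g\rangle=\frac1M\sum_mf(m)g(m)$ and its norm $\|\cdot\|$.

If a fresh agent runs two probes independently, the product of a feature $\phi$ of the first and a feature $\psi$ of the second has mean $\langle f_\phi,f_\psi\rangle$. The learner can therefore find linear relations between profiles without knowing any agent's cluster. Since profiles lie in $\mathbb R^M$, a few of them determine the rest.

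We say that $\phi$ is *$\sigma$-spanned* by a set $J$ of features if
$$\Big\|f_\phi-\sum_{\psi\in J}c_\psi f_\psi\Big\|\le\sigma\quad\text{for some $c$ with }\|c\|_2\le1 .$$
For $\sigma\le1$, let $q(\sigma)=M\lceil4\log_2(2/\sigma)\rceil$. Each of the next two procedures takes one round.

**Procedure SPAN$(X,J_0,\sigma)$**, for feature sets $J_0\subseteq X$.

1. Let $Q=|J_0|+q(\sigma)$. Take each ordered pair of probes that carry features of $X$, allowing the two to be equal. A team of $\lceil16\lambda Q^2/\sigma^4\rceil$ fresh agents runs both probes independently and reports the outcomes.
2. Let $\widehat G_{\phi\psi}$ be the average of the product of $\phi$ and $\psi$ over the corresponding team.
3. Set $J=J_0$. Call $\phi\in X$ *fitted* if some $c^\phi$ supported on $J$ satisfies $\|c^\phi\|_2\le1$ and $(\mathbf e_\phi-c^\phi)^\top\widehat G(\mathbf e_\phi-c^\phi)\le2\sigma^2$. Here $\mathbf e_\phi$ is a coordinate vector.
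4. While some feature is not fitted, add one such feature to $J$. Return $J$ and the vectors $c^\phi$.

**Procedure PREDICT$(J)$**, given vectors $c^\phi$ supported on $J$ with $\|c^\phi\|_2\le B$.

1. Every agent $i$ evaluates each $\psi\in J$ a total of $\lceil32B^2\lambda\rceil$ times, with new pulls for every evaluation. It reports the averages $\bar\psi_i$.
2. The learner estimates $f_\phi(\mathcal M(i))$ by $\sum_{\psi\in J}c^\phi_\psi\bar\psi_i$.

**Algorithm 1 (`Span-BAI` with $R\in\{2,3,4\}$ rounds).**

1. Set $\sigma=1/(1000M^2)$ and $u=\min\{K,\lfloor(N/(M\lambda)^{c_0})^{e_R}\rfloor\}$, where $c_0$ is a large absolute constant. If $u=0$, every agent works alone.
2. Split the arms into $u$ blocks of nearly equal size. Probe $s$ measures block $s$ at accuracy $\Delta/4$ and returns the top arm with its measurement. Its feature set $X_s$ consists of the indicators $\phi_{k,\theta}$ that arm $k$ is returned with measurement at least $\theta$, for $\theta$ in the grid. Let $X=\bigcup_sX_s$.
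3. Compute a set $J$ in $R-1$ rounds.
   - If $R=2$, let $J=\mathrm{SPAN}(X,\emptyset,\sigma)$.
   - If $R=3$, form at most $\lceil u^{2/3}\rceil$ groups of at most $\lceil u^{1/3}\rceil$ probes. Run $\mathrm{SPAN}(\cdot,\emptyset,\sigma)$ on the features of every group in parallel. With $Y$ the union of the outputs, let $J=\mathrm{SPAN}(Y,\emptyset,\sigma)$.
   - If $R=4$, sample $\lceil\sqrt u\rceil$ probes uniformly with replacement. Run $\mathrm{SPAN}(\cdot,\emptyset,\sigma)$ on their features to get $J_1$. Next run $\mathrm{SPAN}(X_s\cup J_1,J_1,2\sigma)$ for all $s$ in parallel. With $Y$ the union of these outputs, let $J=\mathrm{SPAN}(Y,\emptyset,\sigma)$.
4. Express every feature through $J$, composing the coefficients through $Y$ when $R\ge3$. Run PREDICT$(J)$ with $B=\sqrt{2q(\sigma)}$.
5. For each agent, consider the features $\phi_{k,\theta}$ with estimate at least $1/2$. Output the arm $k$ of one with the largest $\theta$.

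**Theorem 4.1.** *For $R\in\{2,3,4\}$, `Span-BAI` is $\delta$-PC and uses at most $R$ rounds. For an absolute constant $c$,*
$$T\lesssim(ML)^c\Big(1+\frac K{N^{e_R}}\Big)\frac1{\Delta^2},\qquad b\lesssim(ML)^c .$$

With longer messages, the same schedule learns the entire instance.

**Theorem 4.2.** *Drop Assumption 2.1, let $\epsilon\in(0,1]$, and define $L$ with $\epsilon$ in place of $\Delta$. In four rounds and time $O((ML)^c(1+K/N)/\epsilon^2)$, the learner can estimate $\mu_{\mathcal M(i),k}$ within $\epsilon$ for all $i$ and $k$, with probability at least $1-\delta$.*

**Remark 4.3 (Comparison with `Cl-BAI`).** Yash et al. assume that $\mu_{m,k_m^*}-\mu_{m,k_{m'}^*}\ge\eta$ for $m\ne m'$. Adding this inequality for $(m,m')$ and $(m',m)$ shows that any two clusters differ by at least $\eta$ on some arm. Theorem 4.2 with $\epsilon=\eta/5$ thus recovers the clusters exactly. For fixed $M$, this reduces the worst-case time of the clustering phase of `Cl-BAI` from $\widetilde O(K/\eta^2)$ to $\widetilde O((1+K/N)/\eta^2)$. Any collaborative algorithm for a single bandit can then run inside each cluster.

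## 5 Algorithm II: `Filter-BAI`

The factor $M^c$ in Theorem 4.1 is costly when there are many clusters. Our second algorithm removes this loss. It may also use a known bound $H\ge\max_m\sum_{k\ne k_m^*}\Delta_{m,k}^{-2}$. The choice $H=K/\Delta^2$ is always valid.

In this section let $\epsilon=\Delta/5$ and $u=\lfloor(N/(M\lambda^4))^{1/8}\rfloor$. The algorithm calls a procedure SOLVE$(\mathcal A)$ on sets of at most $M\lambda u$ arms. For every agent $i$, this procedure returns an arm $a_i\in\mathcal A$ and a value $v_i$ such that
$$|\mu_{\mathcal M(i),a_i}-v_i|\le\epsilon,\qquad\Big|\max_{k\in\mathcal A}\mu_{\mathcal M(i),k}-v_i\Big|\le\epsilon .\tag{1}$$
Appendix 7.3 implements SOLVE in at most three rounds. For $M\le u^2$ it uses SPAN and PREDICT. For $M>u^2$, agents that favor the same unpopular arm exchange their other favorites and test them.

**Algorithm 2 (`Filter-BAI`).** If $u=0$, every agent runs successive elimination alone with error probability $\delta/N$. Otherwise:

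*First phase (one round).*

1. Let the *pool* $\mathcal P$ consist of $M\lambda u^8$ agents.
2. Each $i\in\mathcal P$ selects every arm independently with probability $u^{-8}$. It runs successive elimination on these arms for at most $\lambda(Hu^{-8}+\Delta^{-2})$ pulls.
3. The winner, or an arbitrary arm if there is none, is the agent's *record*. The agent reports it together with a measurement $r_i$ at accuracy $\epsilon$.

*Second phase (repeat until the pool is empty, at most eight times).*

4. If $|\mathcal P|\le M\lambda u$, let $\mathcal A$ contain all records of the pool. Otherwise let $\mathcal A$ contain the records of $M\lambda u$ members sampled uniformly with replacement.
5. Run SOLVE$(\mathcal A)$. Keep $i$ in the pool exactly when $r_i>v_i+2\epsilon$.

Finally, output for each agent the arm $a_i$ from the repetition with the largest $v_i$.

**Theorem 5.1.** *`Filter-BAI` is $\delta$-PC, uses at most $25$ rounds, and satisfies*
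$$T=\widetilde O\Big(\frac{MH}N+\frac M{\Delta^2}\Big),\qquad b=\widetilde O(M).$$

**Remark 5.2 (Comparison with `BAI-Cl`).** For $H=K/\Delta^2$, the algorithm uses $\widetilde O(M(N+K)/\Delta^2)$ pulls and $\widetilde O(NM)$ bits in total. Up to logarithmic factors, these are the worst-case totals of `BAI-Cl`. That algorithm starts by having at least $M$ agents search all arms, one after another. Here the same work is spread over all agents and a bounded number of rounds.

**Remark 5.3 (Non-uniform clusters).** The upper bounds also hold for unknown cluster probabilities that are all at least $1/M$. One uses these probabilities as the weights in $\langle\cdot,\cdot\rangle$, and the proofs are otherwise unchanged.

## 6 Lower Bound

In this section rewards are Gaussian with unit variance and $\delta\le1/100$. The results allow shared randomness and unlimited replies, so $b$ need only bound the bits that an agent receives. The first bound holds for any number of rounds.

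**Theorem 6.1.** *Every $\delta$-PC algorithm satisfies*
$$T\Delta^2\gtrsim M+\frac{MK}N+K\,2^{-4b/M}.$$

The first two terms correspond to the sample complexity bounds of Lee et al. (2023) and Yash et al. (2025), and we prove them only for completeness. The third term gives $b\ge\frac M4(\log_2S-O(1))$.

**Theorem 6.2.** *Let $M\ge4$ and $h=1+\min\{b,T\Delta^2\}$. The speedup of a $\delta$-PC algorithm with $R$ rounds satisfies*
$$S=O(1)\ \text{ if }R=1,\qquad S=\widetilde O(N^{1/2}h^{1/2})\ \text{ if }R=2,\qquad S=\widetilde O(N^{3/4}h^{5/4})\ \text{ if }R=3 .$$

*Proof Sketch:* Clusters 3 and 4 each have one arm with positive mean. These two arms are hidden among a larger set of arms that have the same mean for cluster 2. That set is hidden in turn among a still larger set belonging to cluster 1. An agent that sees only one of these arms does not reveal which cluster owns it, because its own cluster is unknown. Agents that see two suitable arms are too rare.

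After one round, the data therefore look as if cluster 1 owned all the positive arms. After two rounds, they look as if clusters 1 and 2 owned them all. The third round then has too many candidates to test. Appendix 7.5 gives the proof.

**Corollary 6.3.** *Fix $M\ge4$ and let $b$ be a sufficiently large fixed polynomial in $L$. The optimal speedup with $R$ rounds is $\widetilde\Theta(\min\{K,N^{e_R}\})$.*

This follows by combining Theorems 4.1, 6.1 and 6.2.

**Remark 6.4 (Unlimited messages).** Fix $M\ge4$ and take $N=K$. Whatever the bandwidth, Theorem 6.2 forces $T\Delta^2=\widetilde\Omega(K^{1/9})$ with three rounds. Four rounds achieve $T\Delta^2=\widetilde O(1)$. The hard instances also satisfy the extra separation assumption that Yash et al. use for `BAI-Cl++`, with $\eta_1=\Delta$.

**Remark 6.5 (Optimality of `Filter-BAI`).** By Theorem 6.1, the worst-case time of `Filter-BAI` is optimal up to logarithmic factors for every $M$. So is its bandwidth, whenever the speedup exceeds a large constant. The fewest rounds that achieve this for all $M$ at once lies between $4$ and $25$. We do not determine that number.

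## 7 Appendix

The upper bounds rely on events that each fail with probability at most $2e^{-\lambda/4}$. Their number is polynomial in $N,K,1/\Delta,\lambda$, so for large $C_0$ they all hold with probability at least $1-\delta$. In Sections 7.1–7.3 we work on their intersection. Outside it, an algorithm that would exceed a budget stops with an arbitrary output.

### 7.1 Guarantees for SPAN and PREDICT

**Proposition 7.1.** *SPAN$(X,J_0,\sigma)$ has the following properties.*

1. *It adds fewer than $q(\sigma)$ features to $J_0$.*
2. *Every $\phi\in X$ is $2\sigma$-spanned by $J$, with the returned coefficients.*
3. *If every $\phi\in X$ is $\sigma$-spanned by $J_0$, then $J=J_0$.*

*Proof.* By Hoeffding's inequality, $|\widehat G_{\phi\psi}-\langle f_\phi,f_\psi\rangle|\le\sigma^2/(4Q)$ for all $\phi,\psi$. Suppose that $|J|\le Q$, and that $c$ is supported on $J$ with $\|c\|_2\le1$. Then $\|\mathbf e_\phi-c\|_1^2\le(1+\sqrt Q)^2\le4Q$, and hence
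$$\Big|(\mathbf e_\phi-c)^\top\widehat G(\mathbf e_\phi-c)-\big\|f_\phi-\textstyle\sum_\psi c_\psi f_\psi\big\|^2\Big|\le\sigma^2 .$$
So while $|J|\le Q$, a $\sigma$-spanned feature is fitted, and a fitted feature is $2\sigma$-spanned. This proves property 3 and reduces property 2 to property 1.

Suppose that $q=q(\sigma)$ features are added. Write their profiles in orthonormal coordinates as $g_1,\dots,g_q\in\mathbb R^M$, each of norm at most one. Let $V_j=\sigma^2I+\sum_{l\le j}g_lg_l^\top$. No added feature is $\sigma$-spanned by the earlier ones, so the ridge regression identity gives
$$g_j^\top V_{j-1}^{-1}g_j=\min_c\Big\{\|c\|_2^2+\sigma^{-2}\big\|g_j-\textstyle\sum_{l<j}c_lg_l\big\|_2^2\Big\}>1 .$$
Thus $\det V_j>2\det V_{j-1}$. Bounding $\det V_q$ by $(\operatorname{tr}V_q/M)^M$ gives $2^a<1+a/\sigma^2$ for $a=q/M$. But $a\ge4\log_2(2/\sigma)\ge4$, so $2^a=2^{a/2}2^{a/2}\ge a\cdot4/\sigma^2$. This is a contradiction. ∎

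**Proposition 7.2.** *If $\|f_\phi-\sum_\psi c^\phi_\psi f_\psi\|\le1/(8\sqrt M)$ for all $\phi$, then every estimate of PREDICT has error at most $1/4$.*

*Proof.* Since $|f(m)|\le\sqrt M\|f\|$, the bias is at most $1/8$ in every cluster. Given the agent's cluster and the past, the estimate is a sum of independent terms. Their squared ranges add up to at most $1/(32\lambda)$. By Hoeffding's inequality, the estimate deviates from its mean by more than $1/8$ with probability at most $2e^{-\lambda}$. ∎

### 7.2 Proof of Theorems 4.1 and 4.2

If $u=0$, then $N<(M\lambda)^{c_0}$ and working alone meets the bounds. Assume $u\ge1$ and write $q=q(\sigma)$. Note that $q\le45M^2$.

**Claim 1.** *For $R=4$, we have $|Y|\le3q^2\lambda\sqrt u$.*

*Proof.* Say that a set $J'$ *misses* a probe if some feature of that probe is not $2\sigma$-spanned by $J'$. Fix a set $J'$ of at most $q$ features that misses more than $2q\lambda\sqrt u$ probes. The sample avoids all of these probes with probability at most $e^{-2q\lambda}$. There are at most $(|X|+1)^q\le e^{q\lambda}$ such sets. So, except with probability $e^{-\lambda}$, each of them misses a sampled probe.

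By Proposition 7.1, $|J_1|\le q$ and $J_1$ misses no sampled probe. It therefore misses at most $2q\lambda\sqrt u$ probes in all. In the second round each missed probe adds at most $q$ features, and every other probe adds none. ∎

*Resources.* For $R=2$ there are $u^2$ teams. For $R=3$ there are $O(u^{4/3})$ teams in the first round and $O(q^2u^{4/3})$ in the second. For $R=4$ the three rounds use $O(u)$, $O(q^2u)$ and, by Claim 1, $O(q^4\lambda^2u)$ teams.

Every team has size polynomial in $M$ and $\lambda$. So for large $c_0$ at most $(M\lambda)^{c_0}u^{1/e_R}\le N$ fresh agents are needed. Each agent runs $O(q^2\lambda)$ probes, each costing $O(\lambda\lceil K/u\rceil/\Delta^2)$ pulls. It exchanges $O(q\lambda)$ bits. This gives the stated time and bandwidth.

*Accuracy.* For $R\ge3$, each feature is $4\sigma$-spanned by at most $2q$ members of $Y$, so its coefficient vector has $\ell_1$-norm at most $\sqrt{2q}$. Each member of $Y$ is $2\sigma$-spanned by $J$. The composed coefficients therefore have $\ell_2$-norm at most $\sqrt{2q}$, and their error is at most
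$$4\sigma+2\sigma\sqrt{2q}\le7\sigma\sqrt q\le\frac1{8\sqrt M}.$$
The same bounds hold directly for $R=2$. By Proposition 7.2, all estimates are correct within $1/4$.

*Output.* Fix a cluster with best arm $k^*$ and best mean $\mu^*$. Take the grid point $\theta^*\in(\mu^*-\Delta/2,\mu^*-\Delta/4]$. With probability at least $0.9$, all measurements in one run of a probe have error below $\Delta/4$.

Hence $\phi_{k^*,\theta^*}=1$ with probability at least $0.9$. For $k\ne k^*$ and $\theta\ge\theta^*$, we have $\phi_{k,\theta}=1$ with probability at most $0.1$. Step 5 therefore outputs $k^*$, which proves Theorem 4.1.

For Theorem 4.2, take $R=4$ and let a probe report all measurements in its block, at accuracy $\epsilon/2$. Use the *threshold features*, which indicate that the measurement of arm $k$ is at least the grid point $\theta$. If the arm has mean $\mu$, this event has probability at least $0.9$ for $\theta\le\mu-\epsilon/2$, and at most $0.1$ for $\theta\ge\mu+\epsilon/2$. So the largest $\theta$ with estimate at least $1/2$ is within $\epsilon$ of $\mu$. The arguments for time and accuracy are unchanged. ∎

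### 7.3 Proof of Theorem 5.1

We use the standard guarantee for successive elimination (Even-Dar et al., 2002; Yash et al., 2025, Appendix). Suppose it is run on at most $K$ arms whose suboptimal gaps $\Delta_k$ are at least $\Delta$. With probability $1-\gamma$, it returns the best arm within $O(\sum_k\Delta_k^{-2}\log(K/(\Delta\gamma)))$ pulls. This settles the case $u=0$, where $N<M\lambda^4$. Assume now that $u\ge1$.

**Proposition 7.3.** *For $|\mathcal A|\le M\lambda u$, guarantee (1) can be achieved in at most three rounds, with $O(M\lambda^3u^8)$ fresh agents, time $\widetilde O(M/\Delta^2)$ and bandwidth $\widetilde O(M)$.*

*Proof.* Split $\mathcal A$ into at most $u$ nonempty bundles $\mathcal A_s$ of at most $M\lambda$ arms each.

*Case $M\le u^2$.* Let probe $s$ report measurements of all arms of $\mathcal A_s$ at accuracy $\epsilon/2$, and use the threshold features. Run SPAN with $J_0=\emptyset$ and $\sigma=1/(16\sqrt M)$. This needs $O(u^2M^4\lambda^3)=O(M\lambda^3u^8)$ fresh agents and returns $\widetilde O(M)$ features.

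Then run PREDICT with $B=1$. Evaluating a threshold feature requires measuring only one arm, so the time and bandwidth are as claimed. As in the proof of Theorem 4.2, the learner obtains every agent's means on $\mathcal A$ within $\epsilon$. The largest estimate and its arm satisfy (1).

*Case $M>u^2$.* Put $\rho=\epsilon/(24\lambda)$. For each ordered pair $(s,s')$, including $s=s'$, take a team of $M\lambda$ fresh agents, called *helpers*. A team lacks a given cluster with probability at most $e^{-\lambda}$, so every team contains every cluster. In the first round, team $(s,s')$ measures $\mathcal A_s\cup\mathcal A_{s'}$ at accuracy $\rho$ and reports the values.

The learner now performs the following experiment $\lambda$ times in parallel. It draws independent exponential shifts $\xi_k$ with mean $12\rho$. The *score* of arm $k$ for a helper is its measurement plus $\xi_k$. A helper in team $(s,s')$ has a *first choice*, its top-scoring arm in $\mathcal A_s$, and a *second choice*, its top-scoring arm in $\mathcal A_{s'}$.

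Call an arm *heavy* if it is the first choice of more than $\lambda u^2$ helpers. There are at most $M$ heavy arms. For any other arm $k$, let $\Gamma(k)$ be the set of second choices of the helpers whose first choice is $k$. Then $|\Gamma(k)|\le\lambda u^2<\lambda M$.

In the second round, each helper whose first choice $k\in\mathcal A_s$ is not heavy measures $\mathcal A_s\cup\Gamma(k)$ at accuracy $\rho$. It *endorses* $k$ if the new score of $k$ exceeds all its other new scores by more than $4\rho$. The experiment lists the heavy arms and the endorsed arms.

We first show that at most $M$ arms are endorsed. Suppose a helper of cluster $m$ endorses $k\in\mathcal A_s$, and write $\tilde\mu_j=\mu_{m,j}+\xi_j$. Then
$$\tilde\mu_k>\tilde\mu_j+2\rho\qquad\text{for all }j\in(\mathcal A_s\cup\Gamma(k))\setminus\{k\}.$$
So $k$ is the first choice of every helper of cluster $m$ in every team $(s,s')$. For each $s'\ne s$, the set $\Gamma(k)$ thus contains an arm of $\mathcal A_{s'}$ whose shifted mean is within $2\rho$ of the largest in that bundle. Hence $k$ is the unique maximizer of $\tilde\mu$ on $\mathcal A$. Each cluster therefore endorses at most one arm.

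Conversely, suppose the maximizer of $\tilde\mu$ leads all other arms by more than $6\rho$. Then it is the first choice of some helper of cluster $m$, and it is either heavy or endorsed. To bound the probability of such a lead, fix an arm and condition on all other shifts. By memorylessness, given that this arm is the maximizer, it leads by more than $6\rho$ with probability at least $e^{-1/2}$.

So for each cluster, one of the $\lambda$ experiments lists that cluster's shifted maximizer, except with probability $2^{-\lambda}$. Each shift exceeds $12\rho\lambda=\epsilon/2$ with probability $e^{-\lambda}$. The listed arm is therefore within $\epsilon/2$ of the cluster's best arm in $\mathcal A$.

In the third round, every agent measures the at most $2M\lambda$ listed arms at accuracy $\epsilon/2$. The top measurement and its arm satisfy (1). In each round an agent measures and reports $\widetilde O(M)$ arms. ∎

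Reports from the last round of SOLVE by agents outside the pool are used only for the final output, so unused agents stay fresh. The pool and eight calls to SOLVE need at most $M\lambda^4u^8\le N$ agents. The algorithm has at most $1+8\cdot3=25$ rounds. Since $u^{-8}\le256M\lambda^4/N$, the time and bandwidth are as stated. It remains to prove correctness.

**Claim 2.** *For each $m$, some member of the initial pool lies in cluster $m$ and has record $k_m^*$.*

*Proof.* A given member lies in cluster $m$ and selects $k_m^*$ with probability $u^{-8}/M$. Given this, Markov's inequality shows that its other selected arms have $\sum_k\Delta_{m,k}^{-2}\le2Hu^{-8}$ with probability at least $1/2$. Successive elimination, run with $\gamma=1/2$, then succeeds within the budget with probability at least $1/2$. All $M\lambda u^8$ members fail with probability at most $e^{-\lambda/4}$. ∎

**Claim 3.** *The pool is empty after at most eight repetitions.*

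*Proof.* By (1), an agent stays in the pool only if its record is strictly better for it than every arm of $\mathcal A$. So the pool empties once $\mathcal A$ contains all its records.

Otherwise let $j=\lceil|\mathcal P|/(Mu)\rceil$. Consider a cluster with at least $j$ members in the pool. The sample misses the $j$ members with the best records with probability at most $e^{-\lambda}$. Hence at most $j-1$ members of each cluster stay, and the pool shrinks by a factor of at least $u$. After seven repetitions it has at most $M\lambda u$ members, and the eighth empties it. ∎

Take the agent $i$ of Claim 2. If $k_m^*\notin\mathcal A$, then $r_i-v_i\ge\Delta-2\epsilon>2\epsilon$, so $i$ stays in the pool. By Claim 3, $k_m^*\in\mathcal A$ in some repetition. There, every agent of cluster $m$ receives a value of at least $\mu_{m,k_m^*}-\epsilon$. By (1), its final output has mean at least $\mu_{m,k_m^*}-2\epsilon$, and so it is $k_m^*$. ∎

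### 7.4 Proof of Theorem 6.1

We use Pinsker's inequality and the following identity (see Kaufmann et al., 2016). Changing Gaussian means changes the law of a run by a KL divergence equal to half the expected sum, over all pulls, of the squared change in the pulled mean.

Let bandit $m$ have mean $\Delta$ on arm $m$ and zero elsewhere. Fix $m$ and $k>M$, and consider raising $\mu_{m,k}$ to $2\Delta$. The event that some agent of cluster $m$ is assigned arm $k$ has probability at most $\delta$ before the change. Afterwards it has probability at least $1-e^{-1}-\delta$, because $N\ge M$. So cluster $m$ pulls arm $k$ at least $\Omega(\Delta^{-2})$ times in expectation. Summing over $m$ and $k$ gives $\tau\gtrsim MK/N$.

For the other two terms we may assume $100\tau<K$. Let bandit $m$ have mean $\Delta$ on arm $k_m$ and zero elsewhere, where $k_1,\dots,k_M$ are distinct and uniformly random. Let $\mathbb P^m$ be the law when agent 1 is in cluster $m$. Let $\mathbb P^0$ be the law when all means of agent 1 are replaced by zero. Let $U$ be the set of arms that agent 1 pulls more than $1/(100\Delta^2)$ times, so that $|U|\le100\tau$.

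Stop the run just before a pull that would put $k_m$ into $U$. The stopped laws under $\mathbb P^0$ and $\mathbb P^m$ have KL divergence at most $1/200$, and thus total variation distance at most $1/20$. The stopped run determines whether the event $\{O_1=k_m\}\cup\{k_m\in U\}$ occurs. With $Z=|U\cap\{k_1,\dots,k_M\}|$, averaging over $m$ gives
$$\frac1M+\frac{\mathbb E^0Z}M\ge0.99-0.05 .$$
Since $M\ge2$, it follows that $\mathbb P^0(Z\ge M/4)\ge1/4$. In particular $\tau\ge M/400$.

Under $\mathbb P^0$, fix the algorithm's coins and a table of all potential rewards of agent 1. Then $U$ is determined by the messages that agent 1 receives. So it is one of at most $2^b$ sets, and this family is independent of $k_1,\dots,k_M$. A union bound over these sets and over subsets of $[M]$ gives
$$\tfrac14\le2^b\,2^M(100\tau/K)^{M/4}.$$
Hence $\tau\gtrsim K2^{-4b/M}$. ∎

### 7.5 Proof of Theorem 6.2

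For $R=1$, the messages to the agents are determined by the coins. The last argument then applies with $b=0$ and gives $S=O(1)$. From now on $R\in\{2,3\}$.

For finite measures let $D(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The function $\sqrt D$ is a metric, and $D(P+P',Q+Q')\le D(P,Q)+D(P',Q')$. In particular, common summands can be dropped in upper bounds. For probability measures, $\mathrm{TV}\le\sqrt D$, and $D$ is subadditive over products and does not increase under marginalization.

Fix a deterministic adaptive policy for one agent, with boundedly many pulls. Let $P_\nu$ be the law of its history when its mean vector is $\nu$. The next proposition compares two populations. In the first, one cluster has both $y$ and $z$ and another has neither. In the second, each of the two clusters has one of them.

**Proposition 7.4 (Splitting inequality).** *Suppose the policy always makes at most $t$ pulls in a set $U$ of arms. Let $y,z$ be random vectors with disjoint supports in $U$. Suppose that $\mathbb E[y_k^2\mid z]\le a$ and $\mathbb E[z_k^2\mid y]\le a'$ for all $k$. Then*
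$$\mathbb E\,D(P_{y+z}+P_0,\ P_y+P_z)\le2aa't^2 .$$

*Proof.* Let $\ell_y=dP_y/dP_0$. The supports are disjoint, so $\ell_{y+z}=\ell_y\ell_z$. The two densities thus have difference $(\ell_y-1)(\ell_z-1)$ and sum $(\ell_y+1)(\ell_z+1)$.

Put $\kappa(\ell)=\ell-1-\log\ell$. Then $(\ell-1)^2/(\ell+1)\le2(\sqrt\ell-1)^2\le2\kappa(\ell)$. Using also $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(p+p')$, we get
$$D(P_{y+z}+P_0,P_y+P_z)\le4E_0[\kappa(\ell_y)\kappa(\ell_z)] .$$

Let $A_s$ be the arm pulled at step $s$, and let $\ell_{y,s}$ be the likelihood ratio after that step. Under $P_0$, the process $\kappa(\ell_{y,s})$ starts at zero and has conditional drift $y_{A_s}^2/2$. At each step at most one of the two likelihood ratios changes. Hence
$$E_0[\kappa(\ell_y)\kappa(\ell_z)]=\frac12\sum_sE_0\big[\kappa(\ell_{y,s-1})z_{A_s}^2+\kappa(\ell_{z,s-1})y_{A_s}^2\big].$$

The history under $P_0$ is independent of $(y,z)$. Average the first term over $z$ given $y$, and use that $\kappa(\ell_{y,s})$ is a nonnegative submartingale. The total contribution of this term is at most
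$$\frac{a'}2\,\mathbb E\,E_0\Big[\kappa(\ell_y)\sum_s\mathbf 1\{A_s\in U\}\Big]\le\frac{a't}2\,\mathbb E\,E_0\kappa(\ell_y)\le\frac{a't}2\cdot\frac{at}2 .$$
The second term obeys the same bound. ∎

We will also split a vector $w=y+z+z'$ into three parts with disjoint supports. The triangle inequality gives
$$D(P_w+2P_0,P_y+P_z+P_{z'})\le2D(P_w+P_0,P_{y+z}+P_{z'})+2D(P_{y+z}+P_0,P_y+P_z).\tag{2}$$

**The instance.** Let $C_1$ be a large absolute constant, and set
$$g=4\lambda^2h,\qquad d_2=\lceil100g\rceil,\qquad d_1=\begin{cases}0,&R=2,\\ \lceil C_1\lambda^2N^{1/2}g^{3/2}\rceil,&R=3.\end{cases}$$
We derive a contradiction from
$$K/\tau\ge C_1\big(\lambda\sqrt{N(d_1+1)d_2}+d_1+d_2\big).\tag{3}$$
When $h\le N$, the failure of (3) gives the stated bounds. When $h>N$, they follow from $S\lesssim N$, which is part of Theorem 6.1.

Each cluster $m\ge5$ has mean $\Delta$ on one reserved arm of its own and zero elsewhere. Clusters 1 to 4 have mean vectors $x,y,z,z'$ with the following nonzero entries.

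| Vector | Entries equal to $3\Delta$ | Entries equal to $2\Delta$ | Entries equal to $\Delta$ |
|---|---|---|---|
| $x$ | $1$ | $d_1$ | $d_1$ |
| $y$ | $0$ | $1$ | $d_2$ |
| $z$ | $0$ | $0$ | $1$ |
| $z'$ | $0$ | $0$ | $1$ |

These $d=2d_1+d_2+4$ entries occupy distinct, uniformly random unreserved arms. By (3) and $\tau\ge M/400$, we have $d\tau\le K$ and $d\le K/4$. At least $K/2$ arms are unreserved. So after fixing any of the entries, the others are placed uniformly among at least $K/4$ arms. Assumption 2.1 holds. Put $w=y+z+z'$ and $v=x+w$.

**Simplifying the algorithm.** Let $n_0=\lceil\lambda/\Delta^2\rceil$, so that $n_0\Delta^2\le2\lambda$. After $n_0$ pulls of an arm, an agent can round their average to a multiple of $\Delta$ and simulate all later pulls of that arm. This raises the error probability by at most $2NKe^{-\lambda/8}\le0.01$.

We may therefore assume that no agent pulls an arm more than $n_0$ times, and that the error on the random instance is at most $0.02$. Fix all coins, including those used for simulation, so that this error bound still holds.

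Let $N'$ be the number of agents in clusters 3 and 4. Its mean is $\bar n=2N/M\ge2$, and its variance is at most $\bar n$. By the Cauchy–Schwarz inequality,
$$\mathbb E[N'\mathbf 1_{\rm error}]\le0.02\bar n+\sqrt{0.02\bar n}\le0.12\bar n .$$
So some agent, say agent 1, satisfies
$$\mathbb P(O_1=k_3^*\mid\mathcal M(1)=3)+\mathbb P(O_1=k_4^*\mid\mathcal M(1)=4)\ge1.76 .\tag{4}$$

**Claim 4.** *Fix an agent and its mean vector. Let $U$ be a uniformly random subset, of a given size at most $d$, of a fixed set of at least $K/4$ arms. Suppose $U$ is independent of the agent's table of rewards. With probability at least $1-e^{-\lambda}$, the agent makes at most $g/\Delta^2$ pulls in $U$, whatever messages it receives.*

*Proof.* If $\tau\le b$, then $T\le g/\Delta^2$ and there is nothing to prove. Otherwise fix the reward table and one of the at most $2^b$ message sequences. The pull counts $n_k\le n_0$ are then fixed and sum to at most $T$. Maclaurin's inequality and the bound $e^s\le1+2s$ on $[0,1]$ give
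$$\mathbb E\exp\Big(\sum_{k\in U}\frac{n_k}{n_0}\Big)\le\Big(1+\frac{8T}{Kn_0}\Big)^d\le\exp\Big(\frac{8d\tau}{K\lambda}\Big)\le e .$$
Apply Markov's inequality and a union bound over the message sequences. Except with probability $e^{-\lambda}$, they all have $\sum_{k\in U}n_k\le(b+\lambda+1)n_0\le g/\Delta^2$. ∎

**Three experiments.** In each experiment agent 1 has all means equal to zero, and the other agents have independent uniform clusters. Clusters 1 to 4 have mean vectors
$$\mathcal E_0:\ (v,0,0,0),\qquad\mathcal E_1:\ (x,w,0,0),\qquad\mathcal E_2:\ (x,y,z,z').$$
The remaining clusters are unchanged.

**Claim 5.** *Consider the joint law of $(x,y,z,z')$ and all agents' histories in the first $R-1$ rounds. Its total variation distance between $\mathcal E_1$ and $\mathcal E_2$ is at most $1/(200\lambda)$.*

*Proof.* Below, $\mathbb E$ averages over $(x,y,z,z')$. Given these vectors, the first-round histories $\omega_i$ are independent. Let $p_{j,i}$ be the law of $\omega_i$ in $\mathcal E_j$, and let $p_j=\prod_ip_{j,i}$. For $i\ne1$, the law $p_{j,i}$ is the average of $P_\nu$ over the $M$ mean vectors. For $i=1$, it does not depend on $j$.

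First-round policies do not depend on the instance. Apply Proposition 7.4 with $U=[K]$ and $t=T$, to the pair $(x,w)$ and to the two pairs in (2). A vector with $n$ nonzero entries has conditional second moments $O(\Delta^2n/K)$. So both $\mathbb E\sum_iD(p_{0,i},p_{1,i})$ and $\mathbb E\sum_iD(p_{1,i},p_{2,i})$ are at most a number $\alpha$ with
$$\alpha\lesssim\frac{N\tau^2(d_1+1)d_2}{K^2}\le\frac1{C_1^2\lambda^2}.$$
For $R=2$ the distance in the claim is at most $\sqrt\alpha$, and we are done.

Now let $R=3$. Given $\omega=(\omega_i)_i$, the second-round histories are independent. Write $W_{j,i}(\omega)$ for their conditional laws in $\mathcal E_j$, and put $D_i(\omega)=D(W_{1,i}(\omega),W_{2,i}(\omega))$. Note that $D_1=0$.

Fix $i\ne1$ and freeze the other agents' histories $\omega_{-i}$. Agent $i$ and the learner then form a single policy lasting two rounds. Let $F_i(\omega_{-i})$ be the left side of (2) for this policy. The laws $p_{1,i}W_{1,i}$ and $p_{2,i}W_{2,i}$ of its history are averages of $P_\nu$ over the clusters, so their distance $D$ is at most $F_i$. The same bound holds for their marginals $p_{1,i}$ and $p_{2,i}$. By the triangle inequality through $p_{2,i}W_{2,i}$,
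$$E_{\omega_i\sim p_{1,i}}D_i(\omega)=D(p_{1,i}W_{1,i},\,p_{1,i}W_{2,i})\le4F_i(\omega_{-i}).\tag{5}$$

We bound $F_i$ on average when $\omega_{-i}$ is drawn from $p_0$. Stop the policy before it exceeds
$$t=g/\Delta^2+(d_2+3)n_0\lesssim\lambda g/\Delta^2$$
pulls in the support of $v$. It makes at most $(d_2+3)n_0$ pulls in the support of $w$. So it is stopped only if it would make more than $g/\Delta^2$ pulls in the support of $x$.

Given $(y,z,z')$, the support of $x$ is uniformly random. By Claim 4, for each mean vector $\nu\in\{0,w,y,z,z'\}$, the policy is stopped with average probability at most $e^{-\lambda}$. On histories that are not stopped, the densities are unchanged. On the others, we use $(\sqrt p-\sqrt{p'})^2\le p+p'$. Thus replacing the policy by its stopped version costs at most $6e^{-\lambda}$ in the average of $F_i$.

The stopped policy is determined by $(v,\omega_{-i})$. Under $p_0$, the histories $\omega_{-i}$ are independent of $(y,z,z')$ given $v$. Condition on $(v,\omega_{-i})$ and consider either pair in (2), namely $(y+z,z')$ or $(y,z)$. Given its second vector, each coordinate of the first is nonzero with probability at most $2d_2/d_1$. Given the first, each coordinate of the second is nonzero with probability at most $1/d_1$. Proposition 7.4 now gives
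$$\beta:=\mathbb E\sum_{i\ne1}E_{p_0}F_i\lesssim N\Big(\frac{\lambda^2g^2d_2}{d_1^2}+e^{-\lambda}\Big)\lesssim\frac1{C_1^2\lambda^2}+Ne^{-\lambda}.$$

It remains to combine the two rounds. Let $B_i$ be the set of histories $\omega_i$ on which the densities satisfy $p_{0,i}>4p_{1,i}$. There $\sqrt{p_{0,i}}-\sqrt{p_{1,i}}>\frac12\sqrt{p_{0,i}}$, so $p_{0,i}(B_i)\le4D(p_{0,i},p_{1,i})$. By (5), we also have $E_{p_0}[\mathbf 1_{B_i^c}D_i]\le16E_{p_0}F_i$. The distance in the claim is therefore at most
$$\mathbb E\Big[\mathrm{TV}(p_1,p_2)+\mathrm{TV}(p_0,p_1)+E_{p_0}\min\Big\{1,\sqrt{\textstyle\sum_iD_i(\omega)}\Big\}\Big]\le2\sqrt\alpha+4\alpha+4\sqrt\beta .$$
This is at most $1/(200\lambda)$ when $C_0$ and $C_1$ are large. ∎

**The last round.** Let $n_k$ be the total number of pulls of arm $k$ by agent 1, and let $m\in\{3,4\}$. In $\mathcal E_1$, the run depends on the instance only through $(x,w)$. Given these vectors and the run, $k_m^*$ is uniform on the $d_2+2$ arms where $w$ equals $\Delta$. Claim 4, applied to the support of $w$, gives
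$$\mathbb E_{\mathcal E_1}[\Delta^2n_{k_m^*}]\le g/d_2+2\lambda e^{-\lambda}\le0.02 .$$

Given the earlier histories, the last round of agent 1 has the same law in $\mathcal E_1$ and $\mathcal E_2$. Also $\Delta^2n_k\le2\lambda$ always. So Claim 5 yields $\mathbb E_{\mathcal E_2}[\Delta^2n_{k_m^*}]\le0.03$.

The true experiment conditioned on $\mathcal M(1)=m$ differs from $\mathcal E_2$ only in agent 1's mean on arm $k_m^*$. The KL divergence from $\mathcal E_2$ to it is thus at most $0.015$, and their total variation distance is below $0.09$. In $\mathcal E_2$, the events $\{O_1=k_3^*\}$ and $\{O_1=k_4^*\}$ are disjoint. Hence the left side of (4) is at most $1.18$, a contradiction. ∎
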